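# A short proof of the strong t-perfection of bad-$K_4$-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Schrijver's theorem that every graph having no bad subdivision of $K_4$ as a subgraph is strongly t-perfect. As in the original proof, we study two odd circuits through a common edge $f$ of a smallest counterexample $G$. We choose them so that both alternate with respect to one stable set of $G-f$. This excludes the exceptional configuration of the original proof, and with it the structural analysis that this configuration required. The edge $f$ is found directly on a shortest odd circuit, without contractions. The only theorem we use is Kőnig's edge cover theorem for bipartite graphs.

## 1. Introduction

Let $G=(V,E)$ be a finite simple graph and let $w:V\to\mathbb{Z}_+$. A *$w$-cover* is a family of vertices, edges and odd circuits, with repetitions allowed, in which every vertex $v$ lies in at least $w(v)$ members. A vertex or an edge has *cost* 1, and an odd circuit $C$ has *cost* $c(C):=\frac12(|VC|-1)$. The cost of a family is the total cost of its members. Here $VH$ and $EH$ are the vertex set and edge set of a graph $H$. We write $\chi^U$ for the incidence vector of $U\subseteq V$, and $w(U):=\sum_{v\in U}w(v)$. An edge is regarded as a set of two vertices.

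Write $\alpha_w(G)$ for the largest value of $w(S)$ over the stable sets $S$ of $G$, and $\tilde\rho_w(G)$ for the least cost of a $w$-cover. The number of vertices that a stable set shares with a member of a cover is at most the cost of that member. Hence $\alpha_w(G)\le\tilde\rho_w(G)$. The graph $G$ is *strongly t-perfect* if

$$(1)\qquad \alpha_w(G)=\tilde\rho_w(G)\quad\text{for all } w:V\to\mathbb{Z}_+ .$$

In polyhedral terms, (1) says that the system

$$(2)\qquad 0\le x_v\le 1\ \ (v\in V),\qquad x_u+x_v\le 1\ \ (uv\in E),\qquad x(VC)\le c(C)\ \ (C\text{ an odd circuit})$$

is totally dual integral. It implies that (2) describes the stable set polytope of $G$. Graphs with this last property, which go back to Chvátal [2], are called *t-perfect*.

An *odd $K_4$* is a subdivision of $K_4$ in which the four circuits arising from the triangles are all odd. It consists of six paths, one for each edge of $K_4$. An odd $K_4$ is a *bad $K_4$* unless

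(3) two vertex-disjoint paths among the six are single edges, and the other four have even length.

We say that $G$ is *without* odd (or bad) $K_4$ if no subgraph of $G$ is an odd (or bad) $K_4$.

Graphs without odd $K_4$ were shown to be t-perfect by Gerards and Schrijver [6], and to be strongly t-perfect by Gerards [5]. Barahona and Mahjoub [1] found that the bad $K_4$'s are exactly the subdivisions of $K_4$ that fail to be t-perfect. By a decomposition method, Gerards and Shepherd [7] obtained the t-perfection of all graphs without bad $K_4$. Schrijver [8] then proved the common generalization of [5] and [7]:

(4) every graph without bad $K_4$ is strongly t-perfect.

For the all-one weight function, Sewell and Trotter [10] obtained equality in (1) under the weaker assumption that $G$ contains no subdivision of $K_4$ whose six paths are all odd. Fiorini and Joret [3] simplified the proof of that result. For (4), we know of no earlier proof other than the one in [8].

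In this paper we give a shorter proof of (4). Its outline is that of Schrijver [8], who credits a method of Geelen and Guenin [4] as his inspiration. In a smallest counterexample, one finds $w$ and an edge $f$ such that a cheap $(w+\chi^f)$-cover has two circuits through $f$. One uncrosses these circuits, and merges stable sets along them by exchanging components of symmetric differences. If a merge fails, an odd $K_4$ appears. All these steps, including the construction of the odd $K_4$ and its parity analysis, are taken from [8].

The difficulty is that this odd $K_4$ may satisfy (3), with $f$ as one of the two single edges. In [8] this case calls for a structural lemma on an even circuit with pairwise crossing chords and the 'odd bows' attached to it, followed by a second exchange argument in which the chords take turns in the role of $f$. We make two changes.

The main one is in the choice of the two circuits. In [8], a heavy stable set $A$ of $G-f$ serves only to show that at least two circuits of the cover traverse $f$. The same count shows more: on two of these circuits, every edge other than $f$ has exactly one end in $A$. If we work with these two, then in the difficult case both single edges have their ends in $A$, which is impossible as $A$ is stable in $G-f$. So neither the structural lemma nor the second exchange argument is needed.

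The other change is in the choice of $w$ and $f$. In [8] they are obtained by contracting or deleting the neighbourhood of a vertex and lifting covers back to $G$. We obtain them by raising the weights along a matching in a shortest odd circuit.

The one theorem that we quote in the proof is Kőnig's (see [9, Chapter 19]): in a bipartite graph, the largest size of a stable set equals the least number of vertices and edges needed to cover all vertices. Applied after replacing each vertex $v$ by $w(v)$ pairwise nonadjacent copies, it gives:

(5) bipartite graphs are strongly t-perfect.

## 2. Two stable sets in a graph without bad $K_4$

Let $f=uv$ be an edge of $G$, and let $A$ be a stable set of $G-f$ with $u,v\in A$. Call a path *alternating* if each of its edges has exactly one end in $A$. An alternating path has even length if and only if its ends are both in $A$ or both outside $A$. In particular,

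(6) if $P$ is an alternating $u-v$ path, then $P+f$ is an odd circuit of cost $\frac12|EP|=|VP\setminus A|$.

The absence of bad $K_4$'s enters the proof through the following lemma.

**Lemma 1.** *Let $G$ be without bad $K_4$, and let $f=uv$ and $A$ be as above. Let $Q_1,Q_2$ be alternating $u-v$ paths, where $Q_2$ arises from $Q_1$ by replacing a subpath $L_1$ by a path $L_2$ that has the same ends and no internal vertex on $Q_1$. For $i=1,2$, let $Y_i$ be the set of internal vertices of $L_i$, and let $S_i$ be a stable set of $G$ containing $VQ_i\setminus A$. Then no path in $G[S_1\triangle S_2]$ connects $Y_1$ and $Y_2$.*

**Proof.** Every vertex in $VQ_i\cap A$ has a neighbour in $VQ_i\setminus A$. Hence

$$(7)\qquad S_i\cap VQ_i=VQ_i\setminus A\quad\text{for } i=1,2.$$

So $S_1\triangle S_2$ contains no common vertex of $Q_1$ and $Q_2$.

Suppose that the lemma fails, and let $R$ be a shortest $Y_1-Y_2$ path in $G[S_1\triangle S_2]$, with ends $y_1\in Y_1$ and $y_2\in Y_2$. Then $R$ meets $Q_1\cup Q_2$ only in its ends. Let $a,b$ be the ends of $L_1$, and let $N$ be the $a-b$ path in the circuit $Q_1+f$ that contains $f$. Then $L_1,L_2,N,R$ form a subdivision $H$ of $K_4$, whose vertices of degree 3 are $a,b,y_1,y_2$.

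The vertices of $R$ lie alternately in $S_1\setminus S_2$ and $S_2\setminus S_1$. By (7), $y_i\in S_i$ if and only if $y_i\notin A$. Hence $R$ has odd length if and only if $y_1,y_2$ are both in $A$ or both outside $A$. So $R$ forms an odd circuit with each of the two alternating $y_1-y_2$ paths in $L_1\cup L_2$. The other two triangles of $K_4$ correspond to the odd circuits $Q_1+f$ and $Q_2+f$. Thus $H$ is an odd $K_4$, and as it is not bad, it satisfies (3).

Suppose first that $N$ and $R$ are the two single edges in (3). Then $\{a,b\}=\{u,v\}\subseteq A$. The $a-y_i$ part of $L_i$ has even length, so $y_1,y_2\in A$. Now $y_1y_2$ is an edge of $G-f$ with both ends in $A$, a contradiction.

So $N$ has even length, and each of $a,b$ is adjacent to one of $y_1,y_2$. Then $L_1$ has odd length, so one of its ends, say $a$, is outside $A$. By (7), $a\in S_1\cap S_2$. Since $y_1,y_2\in S_1\cup S_2$, this contradicts the stability of $S_1$ or of $S_2$. ∎

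## 3. Strong t-perfection

**Theorem 1** (Schrijver [8])**.** *If $G$ has no bad $K_4$ as a subgraph, then $G$ is strongly t-perfect.*

**Proof.** Suppose not, and choose a counterexample $G=(V,E)$ all of whose proper subgraphs are strongly t-perfect. We abbreviate $\alpha_w(G)$ and $\tilde\rho_w(G)$ to $\alpha_w$ and $\tilde\rho_w$.

**Claim 1.** *There exist $w:V\to\mathbb{Z}_+$, an integer $k$ and an edge $f$ such that*

$$(8)\qquad \alpha_w\le k<\tilde\rho_w\quad\text{and}\quad \tilde\rho_{w+\chi^f}\le k+1,$$

*and*

$$(9)\qquad \alpha_{w-\chi^{VC}}\ge k+1-c(C)\quad\text{for every odd circuit } C.$$

*Proof.* Choose $w_0:V\to\mathbb{Z}_+$ with $\alpha_{w_0}<\tilde\rho_{w_0}$ and with $w_0(V)$ smallest. All weights are positive, since deleting a vertex of weight 0 would leave a counterexample.

By (5), $G$ has an odd circuit. Let $C_0$ be a shortest one, let $x\in VC_0$, and let $e_1,\dots,e_t$ be the edges of the perfect matching of the path $C_0-x$. So $t=c(C_0)$. For $i=0,\dots,t$, put

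$$w_i:=w_0+\chi^{e_1}+\dots+\chi^{e_i}\quad\text{and}\quad k_i:=\alpha_{w_0}+i .$$

Then $\alpha_{w_i}\le k_i$ for all $i$, and $\tilde\rho_{w_0}>k_0$. As $w_t=(w_0-\chi^{\{x\}})+\chi^{VC_0}$, the choice of $w_0$ gives

$$\tilde\rho_{w_t}\le\tilde\rho_{w_0-\chi^{\{x\}}}+t=\alpha_{w_0-\chi^{\{x\}}}+t\le k_t .$$

So for some $i<t$ we have $\tilde\rho_{w_i}>k_i$ and $\tilde\rho_{w_{i+1}}\le k_i+1$. Then $w:=w_i$, $k:=k_i$ and $f:=e_{i+1}$ satisfy (8).

Any odd circuit $C$ has at least $2t+1>2i$ vertices. So the nonnegative function $w-\chi^{VC}$ has smaller total weight than $w_0$, and therefore

$$\alpha_{w-\chi^{VC}}=\tilde\rho_{w-\chi^{VC}}\ge\tilde\rho_w-c(C)\ge k+1-c(C).$$

*End of Proof of Claim 1.*

Fix such $w$, $k$ and $f=uv$. As $G-f$ is strongly t-perfect,

$$\alpha_w(G-f)=\tilde\rho_w(G-f)\ge\tilde\rho_w\ge k+1 .$$

So $G-f$ has a stable set $A$ with $w(A)\ge k+1$. Since $\alpha_w\le k$, the set $A$ is not stable in $G$, and so $u,v\in A$. From now on, 'alternating' refers to this set $A$.

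Among the $(w+\chi^f)$-covers of cost at most $k+1$, let $\mathcal F$ be one whose circuits have smallest total length.

**Claim 2.** *$\mathcal F$ has two members $P_1+f$ and $P_2+f$ (possibly copies of one circuit), where $P_1$ and $P_2$ are alternating $u-v$ paths that visit their common vertices in the same order.*

*Proof.* The edge $f$ is not a member of $\mathcal F$, since its removal would leave a $w$-cover of cost at most $k$. So every member other than a circuit through $f$ lies in $G-f$, and the number of its vertices in $A$ is at most its cost. If $C$ is an odd circuit through $f$, then $C-f$ is a path in $G-f$ with $2c(C)+1$ vertices. Hence $|A\cap VC|\le c(C)+1$, with equality only if $C-f$ is alternating.

Now $(w+\chi^f)(A)\ge k+3$, while $\mathcal F$ has cost at most $k+1$. So equality holds for at least two members of $\mathcal F$. This gives the alternating paths $P_1$ and $P_2$.

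Orient both paths from $u$ to $v$, and consider the digraph formed by their arcs, taking common arcs twice. Suppose that two common vertices occur in opposite orders on $P_1$ and $P_2$. Then the digraph has a directed circuit, and the arcs outside this circuit still form a $u-v$ flow of value 2. So the arcs of the digraph can be partitioned into two directed $u-v$ paths $P_1',P_2'$ and one or more directed circuits. Every arc has exactly one end in $A$. Hence $P_1'$ and $P_2'$ are alternating, and the directed circuits have even length (possibly 2).

In $\mathcal F$, replace $P_1+f$ and $P_2+f$ by $P_1'+f$, $P_2'+f$ and every second edge of each of these directed circuits. Every vertex is covered as often as before. The cost is unchanged, since both the old and the new members cost half the number of arcs in total. But the total length of the circuits has decreased, a contradiction. *End of Proof of Claim 2.*

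Define

$$B:=(VP_1\cup VP_2)\setminus A,\qquad r:=w+\chi^f-\chi^{VP_1}-\chi^{VP_2},\qquad m:=k+1-\tfrac12|EP_1|-\tfrac12|EP_2| .$$

The other members of $\mathcal F$ have total cost at most $m$, and they cover each vertex $x$ at least $r(x)$ times. So $r(S)\le m$ for every stable set $S$ of $G$. Call $S$ *tight* if it is stable in $G$ and $r(S)=m$. Then

(10) no tight set contains $B$.

Indeed, such a set $S$ would avoid $u$ and $v$, as both have a neighbour in $B$. By (6) we would get $w(S)\ge m+\frac12|EP_1|+\frac12|EP_2|=k+1$, contradicting (8).

Let $u=v_0,v_1,\dots,v_s=v$ be the common vertices of $P_1$ and $P_2$, in order. For $j=1,\dots,s$, call the $v_{j-1}-v_j$ parts of $P_1$ and of $P_2$ the two *sides* of *link* $j$. (They may be the same edge.) Choosing one side from each link gives an alternating $u-v$ path. We have:

(11) if $P$ is made of one side from each link, then some tight set contains $B\cap VP$.

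To prove this, let $P'$ be the path made of the other sides, so that $\chi^{VP}+\chi^{VP'}=\chi^{VP_1}+\chi^{VP_2}$. Put $p:=\frac12|EP|$ and $I:=VP\setminus\{u,v\}$. Then $w-\chi^{VP'}=r+\chi^I$ and $k+1-c(P'+f)=m+p$. So (9), applied to $P'+f$, yields a stable set $S$ with

$$r(S)+|S\cap I|\ge m+p .$$

Here $r(S)\le m$. Moreover, $I$ is the vertex set of a path with $2p-1$ vertices, so $|S\cap I|\le p$, with equality only if $S\cap I=B\cap VP$. Both bounds must be attained, which proves (11).

Now discard as many sides as possible, at most one from each link, subject to the following condition:

(12) no tight set contains the set $B'$ of those vertices of $B$ that lie on the remaining sides.

By (10), this condition holds if nothing is discarded. By (11), some link keeps both of its sides, say $L_1$ and $L_2$. Let $Y_i$ be the set of internal vertices of $L_i$. As neither $L_2$ nor $L_1$ can be discarded, there are tight sets

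$$(13)\qquad S_1\supseteq B'\setminus Y_2\quad\text{and}\quad S_2\supseteq B'\setminus Y_1 .$$

Choose one remaining side from each of the other links, and let $Q_i$ be the path that these sides form with $L_i$. Then $S_i\supseteq VQ_i\setminus A$ for $i=1,2$. Let $K$ be the set of vertices in those components of $G[S_1\triangle S_2]$ that meet $Y_2$. By Lemma 1, $K\cap Y_1=\emptyset$.

Since $K$ is a union of components, both $S_1\triangle K$ and $S_2\triangle K$ are stable. As

$$r(S_1\triangle K)+r(S_2\triangle K)=r(S_1)+r(S_2)=2m,$$

both are tight. The set $S_1\triangle K$ agrees with $S_1$ on $Y_1$, agrees with $S_2$ on $Y_2$, and contains $S_1\cap S_2$. By (13) it therefore contains $B'$, contradicting (12). ∎

As in [8], this gives a characterization of the graphs all of whose subgraphs are strongly t-perfect. It includes the theorem of Gerards and Shepherd [7].

**Corollary 1a.** *The following three properties of a graph $G$ are equivalent:*

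(14) (i) *$G$ is without bad $K_4$;*

(ii) *all subgraphs of $G$ are strongly t-perfect;*

(iii) *all subgraphs of $G$ are t-perfect.*

**Proof.** Property (i) passes to subgraphs, so it implies (ii) by Theorem 1. Strongly t-perfect graphs are t-perfect, so (ii) implies (iii). Finally, (iii) implies (i) because a bad $K_4$ is not t-perfect (Barahona and Mahjoub [1]). ∎
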